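# Compositional Choice Without Transitivity: An Exact Characterization of Two-Stage Decision-Making Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Axioms on pairwise choices can tell us which hypothesis class to use when learning human preferences. Cousins et al. (2025) derive a generalized additive class from four such axioms: complementarity, weak transitivity, codomain span, and compositionality. We show that two of the four already determine the model class. For continuous, strictly monotone choice probabilities over three or more real-valued features, complementarity and compositionality hold if and only if the decision-maker follows a *skew-symmetric bi-additive* rule or compares the *ratio* of two additive scores. We assume no transitivity, span condition, or differentiability, and the result fails for two features. We also determine what weak transitivity adds, allowing non-monotone, finite, and contextual features. The solutions are then exactly the additive models and the ratio models. The ratio models are missing from the earlier theorem, and one equality between two choice probabilities is necessary and sufficient to exclude them.

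## 1 Introduction

An AI system that learns from a person's pairwise choices inherits the assumptions of its hypothesis class. Axiomatic analysis exposes these assumptions by translating a functional form into statements about observable choices. The translation is most useful when it runs in both directions, and when its axioms are ones that people could plausibly satisfy.

Cousins et al. (2025) give such an analysis for two-stage models, in which features are edited separately and then aggregated. Their main result (Theorem 3.4 there, which we call the *factoring theorem*) states that four axioms force the form
$$H(x,y)=\sigma\Big(\sum_i h_i(x_i)-h_i(y_i)\Big).$$
Two of the axioms are demanding. *Codomain span* asks that every option be beaten with near certainty by some other option. *Weak transitivity* excludes the tallying heuristic, which is among the rules that motivate the framework. This raises the question of what the other two axioms, *complementarity* and *compositionality*, imply alone.

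This work answers the question for continuous, strictly monotone choice over at least three features (Theorem 3.4). There are exactly two kinds of solution. The first sums skew-symmetric comparisons of features, and it may have preference cycles. The second sums the features of each option and compares the totals by their ratio. It is always transitive, although no axiom asks for this.

We then add weak transitivity back, on more general domains (Theorem 3.5). Here the factoring theorem needs a correction as well as an extension, because ratio models satisfy its axioms and violate its conclusion (Proposition 3.3). We give necessary and sufficient versions of its unconditional and conditional factor models. Section 4 examines the limits of these results, and Appendix A contains the proofs.

## 2 Related Work

Representations $H(x,y)=\sigma(u(x)-u(y))$ are classical (Debreu, 1958; Luce, 1959; see also Oliveira et al., 2018). Their derivation from a transitivity law rests on the associativity equation (Aczél, 1966) or on additive conjoint measurement (Debreu, 1960; Wakker, 1988, 1989). We use these tools and claim no novelty for that derivation.

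Additive-or-multiplicative dichotomies are familiar when a utility function is already available (Keeney, 1974; Dyer and Sarin, 1979). Falmagne and Iverson (1979) obtain ratios of additive scales by imposing a Weber law on physical stimuli. Qin and Rommeswinkel (2017) axiomatize conditionally additive utility, and Shubatt and Yang (2024) axiomatize multi-attribute choice probabilities under moderate transitivity. All of these settings are transitive. Theorem 3.5 belongs to this tradition, and its proof adapts the classical argument for translation-invariant means (Nagumo, 1930).

Intransitive additive models go back to Tversky (1969), and they were axiomatized by Fishburn (1990) and Vind (1991); see Bouyssou and Pirlot (2002). These models assume that features shared by both options do not affect the comparison, which compositionality does not require. Skew-symmetric forms with cross-feature terms appear in Fishburn (1984), where bilinearity comes from axioms on lotteries. Thus the functional forms below are known. What is new, to our knowledge, is that they exhaust the solutions of two axioms that involve no transitivity, lotteries, or homogeneity. One step of our proof leads to a local version of the equation of Gołąb and Schinzel (1959), which we solve directly.

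## 3 A Model of Compositional Decision-Making

Options lie in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, and $x_i$ denotes feature $i$ of option $x$. The decision-maker chooses $x$ over $y$ with probability $H(x,y)$. We write $x[S\leftarrow y]$ for the option that agrees with $y$ on $S\subseteq[d]$ and with $x$ elsewhere. A function on $\mathcal X$ is *additive* if it is a sum of functions of single features.

A *rectangle* $(A,B,C,D)$ consists of an option $A$ together with
$$B=A[S\leftarrow y],\qquad C=A[T\leftarrow y],\qquad D=A[S\cup T\leftarrow y],$$
where $y\in\mathcal X$ and the sets $S,T$ are disjoint. Vertices may coincide. The rectangle is *simple* if $|S|=|T|=1$.

### 3.1 Rule-Based Decision-Making Models

A *link* is a continuous, strictly increasing function $\sigma$ from a symmetric interval into $[0,1]$ with $\sigma(-t)=1-\sigma(t)$. We consider three classes of models.

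**Additive Models.** Here $H(x,y)=\sigma(u(x)-u(y))$ with $u$ additive. This is the class in the factoring theorem.

**Skew Models.** Here $H(x,y)=\sigma(K(x,y))$, where
$$K(x,y)=\sum_{i,j}K_{ij}(x_i,y_j)\qquad\text{and}\qquad K(x,y)=-K(y,x).$$
Every additive model is a skew model.

**Ratio Models.** Here, for some $\lambda\ne0$ and some positive additive $s$,
$$H(x,y)=\sigma\Big(\frac1\lambda\log\frac{s(x)}{s(y)}\Big).$$

**Remark 3.1 (Behavior on Rectangles).** On every rectangle, skew and ratio models respectively satisfy
$$K(A,D)=K(A,B)+K(A,C),\qquad \frac{s(D)}{s(A)}=\frac{s(B)}{s(A)}+\frac{s(C)}{s(A)}-1.\tag{1}$$
Additive models also satisfy $H(A,B)=H(C,D)$. In a ratio model,
$$s(B)s(C)-s(A)s(D)=(s(B)-s(A))(s(C)-s(A)),$$
so $H(A,B)\neq H(C,D)$ whenever $H(A,B)$ and $H(A,C)$ both differ from $\frac12$.

### 3.2 Axiomatic Characterization of Decision Rules

**Definition 3.2 (Axioms of Binary Choice, after Cousins et al.).**

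1. **Complementarity:** $H(x,y)+H(y,x)=1$ for all $x,y$.
2. **Weak Transitivity (WT):** Some function $f$ satisfies $H(x,z)=f(H(x,y),H(y,z))$ for all $x,y,z$.
3. **Codomain Span:** Each function $H(x,\cdot)$ attains every value in $(0,1)$.
4. **Noninteractive Compositionality (NC):** Some function $g$ satisfies $H(A,D)=g(H(A,B),H(A,C))$ on all rectangles.
5. **Conditionally Interactive Compositionality (CIC):** For a given $\omega\subsetneq[d]$, some function $g$ satisfies this identity on all rectangles whose changes avoid $\omega$. We call $x_\omega$ the *context* of $x$.

We assume no regularity of $f$ or $g$ unless we say so. The original wording of axioms 4 and 5 can also be read as covering only simple rectangles, and we denote those versions by NC₁ and CIC₁. Without WT, NC₁ leaves comparisons that differ in three or more features unconstrained. With WT, the two readings are equivalent in the settings of Theorem 3.5.

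We first record why the factoring theorem must be amended.

**Proposition 3.3 (Two Obstructions).**

1. No $H$ satisfies axioms 1–3 with $f$ continuous on the closed square $[0,1]^2$, as originally required.
2. If continuity is required only on $(0,1)^2$, then axioms 1–4 do not imply $H(x,y)=h_{\rm out}\big(\sum_i h_i(x_i)-h_i(y_i)\big)$, for any $d\ge2$.

Our main result does without axioms 2 and 3. Call $H$ *strictly monotone* if, for each $i$, $H(x,y)$ is either everywhere strictly increasing or everywhere strictly decreasing in $x_i$.

**Theorem 3.4 (Factoring Without Transitivity).** Let $\mathcal X$ be a product of $d\geq3$ open intervals, and let $H$ be continuous and strictly monotone.

1. **Dichotomy.** $H$ satisfies complementarity and NC if and only if it is a skew model or a ratio model. It cannot be both.
2. **Role of Transitivity.** If $H$ is a ratio model, it satisfies WT. If $H$ is a skew model, it satisfies WT if and only if it is an additive model.
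3. **Conditional Dichotomy.** Suppose complementarity and CIC hold, with at least three features outside $\omega$. Then either the restriction of $H$ to every context is a skew model, or its restriction to every context is a ratio model.

With WT we can also remove monotonicity, allow $d=2$, and admit discrete features. Write $E_\lambda(t)=(e^{\lambda t}-1)/\lambda$ for $\lambda\neq0$, and $E_0(t)=t$.

**Theorem 3.5 (Exact Factoring With Transitivity).** Suppose complementarity and WT hold, together with one of the following:

- (a) $\mathcal X$ is a product of intervals and $H$ is continuous.
- (b) $H$ takes values in $(0,1)$, codomain span holds, and $f$ is continuous on $(0,1)^2$.

Then the following hold.

1. **σ-Transitivity (classical).** $H(x,y)=\sigma(u(x)-u(y))$ for some link $\sigma$ and some $u:\mathcal X\to\mathbb R$.
2. **Conditional Factor Model.** Suppose the features outside $\omega$ range over intervals and $H$ is continuous in them. Then CIC₁ and CIC are each equivalent to the existence of one $\lambda\in\mathbb R$, common to all contexts, such that
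$$E_\lambda(u(x))=\sum_{i\notin\omega}h_i(x_i;x_\omega)$$
for some functions $h_i$. For $\omega=\emptyset$, this says that $H$ is an additive model ($\lambda=0$) or a ratio model ($\lambda\ne0$).
3. **Mixed Factor Model.** Suppose (b) holds, each $\mathcal X_i$ is an interval or a finite set, and $H$ is continuous and depends on at least two interval features. Then NC₁ and NC are each equivalent to $E_\lambda\circ u$ being additive for some $\lambda$.
4. **One-Rectangle Test.** Suppose the equivalent conditions of item 2 or 3 hold. Take any rectangle (avoiding $\omega$ in item 2) with $H(A,B)\ne\frac12$ and $H(A,C)\ne\frac12$. Then $\lambda=0$ if and only if $H(A,B)=H(C,D)$.

Item 4 identifies exactly the condition missing from the factoring theorem. With it, the additive and conditionally additive conclusions hold under (a), with neither codomain span nor continuity of $f$.

## 4 Examples and Sharpness

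**Intransitive solutions.** For $\beta>0$, the skew model with $K(x,y)=\sum_i\tanh(\beta(x_i-y_i))$ on $\mathbb R^3$ meets the hypotheses of Theorem 3.4. As $\beta\to\infty$, $K$ tends to the tally of features favoring $x$ minus those favoring $y$. Since $\tanh2\beta<2\tanh\beta$, each option in the cycle
$$(0,0,0),\quad(2,-1,-1),\quad(1,1,-2),\quad(0,0,0)$$
is preferred to the next. Cross-feature terms also occur, as in $K(x,y)=\sum_i(x_i-y_i)+\frac12(x_1y_2-x_2y_1)$ on $(0,1)^3$.

**Three features are necessary.** On $(0,1)^2$, let
$$H(x,y)=\frac{x_2\,\big(1+(x_1-y_1)y_2\big)}{x_2+y_2}.$$
This function is continuous, strictly monotone, and complementary. Substitution gives $H(D,A)=2H(B,A)H(C,A)$ on every rectangle, so NC holds. The scale $\theta(\pi)=\log 2\pi$ makes this law additive, and on this scale the complement $\pi\mapsto1-\pi$ becomes $t\mapsto\log(2-e^t)$.

By Fact P of Appendix A, such a scale is unique near $\frac12$ up to a constant factor. By (1), in a skew or ratio model the complement becomes $t\mapsto-t/(1+ct)$ for some $c\in\mathbb R$. Since $\log(2-e^t)$ is not rational on any interval, $H$ belongs to neither class.

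**Finite domains.** Suppose $\mathcal X$ is finite, $H$ is complementary, and the values $H(x,y)$ with $x\ne y$ are distinct. Every value other than $\frac12$ then identifies its pair of options, so WT and NC hold automatically. These axioms therefore cannot force a factor model on a finite grid.

## 5 Discussion, Limitations, and Future Work

For continuous, strictly monotone choice over three or more features, compositionality does most of the work attributed to the four axioms. If it and complementarity hold, one preference cycle identifies the decision-maker as a skew model. For a transitive decision-maker, one parameter $\lambda$ extends the additive hypothesis class to all solutions.

The results have limits. Theorem 3.4 assumes continuity and strict monotonicity, which the original statement did not, so it does not cover hard thresholds. Theorem 3.5 allows flat regions and finite features, but its item 3 leaves open the case of exactly one relevant interval feature. Finally, all our statements concern exact probabilities. A version for approximately satisfied axioms would be needed to turn the one-rectangle test into a statistical procedure.

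## A Proof Compendium

We use three published results.

**Fact P** (Pexider's equation; Aczél, 1966; Radó and Baker, 1987). Let $V,W$ be nondegenerate intervals, and let $h$ be continuous on $V+W$. If $h(v+w)=h_1(v)+h_2(w)$ on $V\times W$, then $h,h_1,h_2$ are affine with a common slope.

**Fact D** (Debreu, 1960; Wakker, 1989, Chapter III). Let $G$ be a continuous real function on a product of $n\ge2$ connected separable metric spaces, depending on every factor. Suppose that, for each set of factors, the order that $G$ induces on them does not depend on the fixed values of the others. If $n=2$, suppose also that $G(x',y')$ is a function of $G(x,y)$, $G(x',y)$, and $G(x,y')$. (This is the Reidemeister condition, which implies the hexagon condition.) Then $G=\Phi(v_1+\dots+v_n)$, where each $v_i$ is a continuous function of factor $i$ and $\Phi$ is continuous and strictly increasing.

**Fact G** (Aczél, 1966). Every continuous group operation on an open interval has the form $\sigma(\sigma^{-1}(p)+\sigma^{-1}(q))$ for an increasing homeomorphism $\sigma$ from $\mathbb R$ onto the interval.

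We also use the elementary fact that $v$ is additive if and only if $v(A)+v(D)=v(B)+v(C)$ on all simple rectangles. By subdividing rectangles, a function on a product of intervals that is additive near every point is additive. Throughout, $o\in\mathcal X$ is a fixed option.

### A.1 Proof of Proposition 3.3

We first show item 1. By codomain span, any $p,q,r\in(0,1)$ occur as consecutive probabilities along a chain of four options. WT and complementarity then give
$$f(f(p,q),r)=f(p,f(q,r)),\qquad f(p,\tfrac12)=f(\tfrac12,p)=p,\qquad f(p,1-p)=\tfrac12.\tag{2}$$
If $f$ is continuous on $[0,1]^2$, these identities extend to $[0,1]$ and make it a group. Then $f(0,\cdot)$ is a continuous bijection of $[0,1]$ that sends $\frac12$ to $0$, which is impossible.

We now show item 2. On $(0,\infty)^d$, take $s(x)=\sum_ix_i$ and $H(x,y)=s(x)/(s(x)+s(y))$. This is a Bradley–Terry model whose score $\log s$ is onto $\mathbb R$, so axioms 1–3 hold with $f$ continuous on $(0,1)^2$. It is a ratio model, so NC follows from (1). The stated factoring would force $H(A,B)=H(C,D)$ on every rectangle. But if $s(A)=2$ and $s(B)=s(C)=3$, then $H(A,B)=\frac25$ and $H(C,D)=\frac37$. ∎

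### A.2 Proof of Theorem 3.4

Skew and ratio models are complementary, and they satisfy NC by (1). The main task is the converse. We construct a scale on which compositionality is addition, and study the map $\iota$ that represents complementarity on this scale. An affine piece of $\iota$ leads to a skew model (Steps 3–4). Otherwise we obtain a ratio model (Steps 5–7).

Assume complementarity and NC. After reversing features if necessary,
$$P(x,y):=H(y,x)=1-H(x,y)$$
is strictly increasing in each $y_i$ and strictly decreasing in each $x_i$. It satisfies NC with a law that we again call $g$.

**Step 1: A common additive scale.** Fix $x$, a nonempty $S\subsetneq[d]$, and values $z$ for the features outside $S$. By NC, $P(x,(y_S,z))$ is a function of $P(x,(y_S,x_{-S}))$. Take a curve in $\prod_{i\in S}\mathcal X_i$ whose coordinates are increasing homeomorphisms $\mathbb R\to\mathcal X_i$. Both expressions increase strictly along this curve, and the second takes all its values on it. Hence they induce the same order on the $y_S$.

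Fact D now gives a continuous, strictly increasing $\theta_x$ on the open interval $R_x=P(x,\mathcal X)$ such that $\theta_x(P(x,\cdot))$ is additive. Normalize it so that $\theta_x(\frac12)=0$.

Let $M_x$ be the set of values $P(x,y)$ obtained by changing only feature 1 of $x$. Let $N_x$ be the set obtained by changing only the other features. Both are open intervals containing $\frac12$. Moreover $R_x=g(M_x\times N_x)$, and
$$\theta_x(g(\pi,\pi'))=\theta_x(\pi)+\theta_x(\pi')\qquad(\pi\in M_x,\ \pi'\in N_x).$$
For two options $x,x'$, apply Fact P to $\theta_{x'}\circ\theta_x^{-1}$. It shows that $\theta_{x'}$ is a positive multiple of $\theta_x$ on
$$G_{x,x'}=g\big((M_x\cap M_{x'})\times(N_x\cap N_{x'})\big),$$
which is an open interval containing $\frac12$. Rescale each $\theta_x$ to agree with $\theta_o$ near $\frac12$. Then $\theta_x=\theta_{x'}$ on $G_{x,x'}$.

Suppose $r=g(\pi,\pi')$ with $\pi\in M_x$ and $\pi'\in N_x$. By continuity and the intermediate value theorem, $\pi\in M_{x'}$ and $\pi'\in N_{x'}$ for all $x'$ near $x$, so $r\in G_{x,x'}$. Thus $x\mapsto\theta_x(r)$ is locally constant on $\{x:r\in R_x\}$. This set is connected, because it is closed under lowering coordinates if $r\geq\frac12$, and under raising them if $r<\frac12$. The $\theta_x$ are therefore restrictions of a single continuous, strictly increasing function $\theta$.

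Put $F=\theta\circ P$. This function is continuous, is additive in its second argument, and vanishes on the diagonal. Its range is an open interval $I\ni0$. Complementarity becomes
$$F(y,x)=\iota(F(x,y)),\qquad \iota(t):=\theta(1-\theta^{-1}(t)).$$
The map $\iota$ is a continuous, strictly decreasing involution of $I$ with $\iota(0)=0$. Define $\delta(t)=t+\iota(t)$.

**Step 2: Rectangle identities.** For a rectangle $(A,B,C,D)$, write
$$a=F(A,B),\quad b=F(A,C),\quad p=F(B,D),\quad q=F(C,D).$$
Additivity at each of the four vertices gives
$$F(A,D)=a+b,\quad F(D,A)=\iota(p)+\iota(q),\quad F(B,C)=\iota(a)+p,\quad F(C,B)=\iota(b)+q.$$
Hence
$$\iota(a+b)=\iota(p)+\iota(q),\tag{3}$$
$$\iota(\iota(a)+p)=\iota(b)+q.\tag{4}$$
Adding the four expressions also gives
$$\delta(a+b)+\delta(F(B,C))=\delta(a)+\delta(b)+\delta(p)+\delta(q).\tag{5}$$
Let $J\ni0$ be the set of values $F(x,y)$ where $x$ and $y$ differ in at most one feature.

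**Step 3: If $\iota$ is affine near some point of $J$, then $\delta=0$ near $0$.** We begin with an observation.

> (∗) Suppose $\iota$ is affine with slope $-k$ near $F(A^*,B^*)$. Then $\delta(p)=-k\,\delta(b)$ on every rectangle with $A,C$ close enough to $A^*$ and $B,D$ close enough to $B^*$.

Indeed, $a+b$ and $q$ are near $F(A^*,B^*)$, so (3) gives $\iota(p)=-k(a+b-q)$. Also $\iota(a)$ and $\iota(a)+p$ are near $F(B^*,A^*)$, where the involution $\iota$ has slope $-1/k$. So (4) gives $a-p/k=\iota(b)+q$, that is, $p=k(a-q-\iota(b))$. Adding the two results proves (∗).

By hypothesis, after renumbering features, (∗) applies to some $A^*,B^*$ that differ at most in feature 1. Fix the features beyond the third at their values in $A^*$. Let $\mathcal N$ be a small open box around $A^*$ in the first three features.

For $x,y\in\mathcal N$, apply (∗) with $A=x$, $B=x[\{1,2\}\leftarrow B^*]$, and $C=x[3\leftarrow y]$. Here $p$ depends only on $(x_3,y_3)$. Hence $\delta(F(x,x[3\leftarrow y]))$ depends only on $(x_3,y_3)$. The same holds with feature 2 in place of feature 3.

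Now consider rectangles in $\mathcal N$ with $A=A^*$, in which $B$ changes feature 2 and $C$ changes feature 3. By the previous paragraph, they satisfy
$$\delta(p)=\delta(b),\qquad\delta(q)=\delta(a).\tag{6}$$
The values $a$ and $b$ range independently over open intervals $U_2$ and $U_3$ containing $0$. There are two cases.

- Suppose $\delta$ is constant on an open subinterval of $U_2$; the case of $U_3$ is symmetric. Choose $B$ with $a$ in that subinterval. Then (∗) applies to $(A^*,B)$ with $k=1$, so $\delta(p)=-\delta(b)$ for all small $b$. With (6), this gives $\delta(b)=0$.
- Suppose $\delta$ is constant on no open subinterval of $U_2$ or $U_3$. For fixed $C$, the value $p$ varies continuously with $B$ and equals $b$ at $B=A$. By (6), $\delta$ is constant on the range of $p$, so $p=b$ throughout. Likewise $q=a$. Then (3) reads $\iota(a+b)=\iota(a)+\iota(b)$, so $\iota$ is linear near $0$. A decreasing linear involution has slope $-1$.

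**Step 4: If $\delta=0$ near $0$, then $H$ is a skew model.** Let $(-m,m)$ be the largest symmetric open subinterval of $I$ on which $\delta=0$. Note that $\delta(t)=0$ implies $-t\in I$ and $\delta(-t)=0$.

Suppose $m\in I$, so that $\iota(m)=-m$ by continuity. We can find $A,D$ with $F(A,D)=m$ and $A_i<D_i$ for all $i$. To do so, take any pair with value $m$, lower the first option and raise the second until they are strictly ordered, and then slide the second toward the first.

Complete $A,D$ to a rectangle with $S=\{1\}$ and $T=[d]\setminus\{1\}$. Strict monotonicity gives $a,b,p,q\in(0,m)$. It also gives $F(B,C)<m$ and $F(C,B)<m$, so $F(B,C)\in(-m,m)$. These inclusions persist under small changes of $D$. By (5), $\delta$ vanishes near $m$, and hence near $-m$. This contradicts the choice of $m$.

Thus $m\notin I$. Since $\iota$ exchanges the positive and negative parts of $I$, we have $I=(-m,m)$. So $F$ is skew-symmetric and therefore additive in both arguments. Applying the expansion
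$$v(y)=\sum_jv(o[j\leftarrow y])-(d-1)v(o)$$
of an additive function to each argument writes $K(x,y):=F(y,x)$ as $\sum_{i,j}K_{ij}(x_i,y_j)$. Then $H=\theta^{-1}\circ K$ is a skew model.

*In Steps 5–7, assume that $\iota$ is not affine near any point of $J$.*

**Step 5: Changing one feature rescales the effects of the others.** Let $\varphi_i(x;y_i)=F(x,x[i\leftarrow y])$, so that $F(x,y)=\sum_i\varphi_i(x;y_i)$. We claim that if $A$ and $C$ differ only in feature $j$, then there is a single $\mu>0$ with
$$\varphi_i(C;\cdot)=\mu\,\varphi_i(A;\cdot)\qquad\text{for all }i\ne j.\tag{7}$$

Fix $A$ and $C$, and hence $b$. Let $B$ vary from $A$ in two features $i,k\ne j$. Use $\xi=\varphi_i(A;B_i)$ and $\eta=\varphi_k(A;B_k)$ as coordinates; they range over open intervals. Then
$$a=\xi+\eta,\qquad q=q_1(\xi)+q_2(\eta),$$
where $q_1,q_2$ are continuous, strictly increasing, and zero at $0$.

Suppose $q$ takes two values on some segment $\xi+\eta=\text{const}$. Translating the segment slightly and applying the intermediate value theorem shows that the attained pairs $(a,q)$ contain an open set. On this set, (4) and (3) give
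$$p=\iota(\iota(b)+q)-\iota(a),\qquad \iota(p)=\iota(a+b)-\iota(q).$$
The variables $v=\iota(\iota(b)+q)$ and $w=-\iota(a)$ are homeomorphic images of $q$ and $a$. So $\iota(v+w)=h_1(v)+h_2(w)$ on a product of open intervals. By Fact P, $\iota$ is affine near some value $p=F(B,D)\in J$, a contradiction.

Hence $q$ is a function of $\xi+\eta$, and this function is continuous because $q_1$ is. By Fact P, $q_1$ and $q_2$ are linear with the same slope. Since $i,k$ were arbitrary, (7) follows.

Changing the features other than $i$ one at a time, (7) gives
$$\varphi_i(x;\cdot)=\Lambda_i(x)\,\varphi_i(o[i\leftarrow x];\cdot),$$
with $\Lambda_i$ positive and continuous. It also shows that $\Lambda_i/\Lambda_k$ depends only on $(x_i,x_k)$. Let $r_i(x_i)$ be the value of $\Lambda_i/\Lambda_l$ at $o[i\leftarrow x]$. By (7), this value is the same for every $l\ne i$.

For distinct $i,k,l$, evaluate $\Lambda_i/\Lambda_k=(\Lambda_i/\Lambda_l)/(\Lambda_k/\Lambda_l)$ with $x_l=o_l$. This gives $\Lambda_i/\Lambda_k=r_i/r_k$. So $s(x):=r_i(x_i)/\Lambda_i(x)$ is positive, continuous, and independent of $i$. With $\psi_i(x_i,y_i)=r_i(x_i)\,\varphi_i(o[i\leftarrow x];y_i)$, we obtain
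$$F(x,y)=\frac1{s(x)}\sum_i\psi_i(x_i,y_i).\tag{8}$$
Each $\psi_i$ is continuous, strictly increasing in $y_i$, and zero when $x_i=y_i$.

**Step 6: The ratio form near the diagonal.** Since $F(x,y)=0$ exactly when $F(y,x)=0$, equation (8) gives
$$\sum_i\psi_i(x_i,y_i)=0\iff\sum_i\psi_i(y_i,x_i)=0.\tag{9}$$
Choose $\varepsilon>0$ such that every $\psi_k(o_k,\cdot)$ attains all of $[-2\varepsilon,2\varepsilon]$. Any value $\xi=\psi_i(x_i,y_i)$ in this range can be offset by moving another feature $k$ away from $o_k$. By (9), $\psi_i(y_i,x_i)=n_i(\xi)$ for a continuous function $n_i$ of $\xi$ alone.

Applying (9) to three distinct features gives
$$n_i(\xi)+n_k(\eta)+n_l(-\xi-\eta)=0\qquad(|\xi|,|\eta|\le\varepsilon).$$
By Fact P, the $n_i$ are linear on $[-\varepsilon,\varepsilon]$ with a common slope. Reversing a change reverses its sign, and reversing it twice restores it, so the slope is $-1$.

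On a neighborhood of the diagonal of $\mathcal X^2$, we therefore have $s(x)F(x,y)=-s(y)F(y,x)$. Where $F(x,y)\ne0$, this says
$$\frac{s(y)}{s(x)}=\rho(F(x,y)),\qquad\rho(t):=-\frac{t}{\iota(t)}.\tag{10}$$
Letting $y\to x$ in one feature shows that setting $\rho(0)=1$ makes $\rho$ continuous.

Take a small simple rectangle at $o$ with $a,b>0$. By (8) and (10), $p=b\,s(A)/s(B)=b/\rho(a)$. Since $\frac{s(D)}{s(A)}=\frac{s(B)}{s(A)}\cdot\frac{s(D)}{s(B)}$, there is $\tau>0$ such that
$$\rho(a+\rho(a)p)=\rho(a)\rho(p)\qquad(0\le a,p\le\tau).\tag{11}$$

Suppose $\rho$ is injective on no interval $[0,\tau']$. Then there are arbitrarily small $0\le a<a'$ with $\rho(a)=\rho(a')$. By (11), the arbitrarily small numbers $p=(a'-a)/\rho(a)>0$ satisfy $\rho(p)=1$. By (11) again, $\rho(p+t)=\rho(t)$ for $t\in[0,\tau]$. So $\rho=1$ on a dense subset of $[0,\tau]$, and hence on all of it. Then $\iota(t)=-t$ on $[-\tau,\tau]$, contrary to our assumption.

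So $\rho$ is injective on some $[0,\tau']$. The right side of (11) is symmetric in $a$ and $p$, which yields $a+\rho(a)p=p+\rho(p)a$ for small $a,p>0$. Thus $(\rho(t)-1)/t$ is a constant $c\ne0$, and $\iota(t)=-t/(1+ct)$ for small $t\geq0$. Both sides of this last equation are involutions, so it also holds for small $t<0$.

Now (8) and (10) give
$$s(y)-s(x)=c\sum_i\psi_i(x_i,y_i)\tag{12}$$
near the diagonal. Pairs with $F(x,y)=0$ are included by continuity, since they are nowhere dense. Hence $s$ is additive near every point, and so $s=\sum_is_i$ on $\mathcal X$. By (12), each $s_i$ is continuous and strictly monotone.

**Step 7: The ratio form everywhere.** Let
$$e_i(x_i,y_i)=c\,\psi_i(x_i,y_i)-s_i(y_i)+s_i(x_i).$$
By (12), $e_i$ vanishes near the diagonal. Fix $i$ and arbitrary $x_i,y_i$, and put $e=e_i(x_i,y_i)$ and $e'=e_i(y_i,x_i)$.

For one $k\ne i$, let $x_k$ and $y_k$ vary independently near $o_k$, and set all remaining features of both options to those of $o$. Then $w=s(x)$ and $v=s(y)$ range independently over open intervals, and (8) gives
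$$1+cF(x,y)=\frac{v+e}{w},\qquad1+cF(y,x)=\frac{w+e'}{v}.$$
The second quantity is a function of the first. So, for every $t$ in some open interval, $(w+e')/(tw-e)$ is constant as $w$ ranges over an open interval. Differentiating in $w$ gives $e+te'=0$ for all these $t$. Hence $e=e'=0$.

Thus $1+cF(x,y)=s(y)/s(x)$ for all $x,y$. Equivalently,
$$H(x,y)=\sigma\Big(\frac1c\log\frac{s(x)}{s(y)}\Big),\qquad\sigma=\theta^{-1}\circ E_c.$$
Complementarity makes $\sigma$ a link, so $H$ is a ratio model. This proves the equivalence in item 1.

**We now show item 2.** Additive and ratio models have the form $\sigma(u(x)-u(y))$, so they satisfy WT. Conversely, let a skew model satisfy WT, and put $u(y)=K(y,o)$. This function is additive, continuous, and strictly monotone in each feature.

Since $H(x,y)=f(H(x,o),H(o,y))$, we can write $K(x,y)=h_x(u(y))$. Varying one feature of $y$ shows that $h_x$ is continuous. Both $K(x,\cdot)$ and $u$ are additive, so $h_x$ is affine by Fact P. As $K(x,x)=0$, we get $K(x,y)=\alpha(x)(u(x)-u(y))$. Skew-symmetry gives $\alpha(x)=\alpha(y)$ whenever $u(x)\ne u(y)$. So $\alpha$ is constant, and the model is additive.

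In particular, a model that is both skew and ratio would be additive. Remark 3.1 excludes this, which completes item 1.

**Finally, we show item 3.** Item 1 applies within each context. All contexts share the law $g$, so the use of Fact P in Step 1 shows that their scales $\theta$ are proportional near $\frac12$. Hence $\iota(t)=-t$ holds near $0$ either in every context or in none. By Steps 3–7, this property decides which class occurs. ∎

### A.3 Proof of Theorem 3.5

**We first show item 1.** Under (b), the identities (2) make $f$ a continuous group operation on $(0,1)$. Fact G supplies $\sigma$, and we take $u(x)=\sigma^{-1}(H(x,o))$.

Under (a), we may assume $H$ is not constant. If $H(x,y)=H(x',y)$ for one $y$, then WT gives $H(x,z)=H(x',z)$ for all $z$. By connectedness, the sign of $H(x,z)-H(x',z)$ is independent of $z$. Complementarity gives the same property for the second argument. Moreover,
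$$H(x',y')=f\big(f(H(x',y),1-H(x,y)),\,H(x,y')\big).$$
Fact D, applied to the two factors of $\mathcal X\times\mathcal X$, gives $H(x,y)=\Phi(u(x)+v(y))$. Since $H(x,x)=\frac12$, the function $u+v$ is constant, which yields the claim.

**We now show item 2.** For a rectangle, now write $a=u(B)-u(A)$ and $b=u(C)-u(A)$. Call the rectangle *$\lambda$-flat* if
$$E_\lambda(u(A))+E_\lambda(u(D))=E_\lambda(u(B))+E_\lambda(u(C)).$$
This is equivalent to
$$E_\lambda(u(D)-u(A))=E_\lambda(a)+E_\lambda(b).\tag{13}$$
The stated representation makes every rectangle avoiding $\omega$ $\lambda$-flat, so it implies CIC. Clearly CIC implies CIC₁.

Now assume CIC₁. There is a function $\gamma$ with $u(D)-u(A)=\gamma(a,b)$ on all simple rectangles avoiding $\omega$. Comparing with the rectangle $(A,A,C,C)$ shows that
$$u(A)=u(B)\implies u(C)=u(D).\tag{14}$$

Consider a slice in which two features outside $\omega$ vary and all others are fixed. If $u$ depends on at most one of the two, then all rectangles in the slice are $\lambda$-flat for every $\lambda$. Otherwise, (14) and connectedness give the independence hypothesis of Fact D, and $\gamma$ gives the Reidemeister condition. So $u=\Phi(v_1+v_2)$ on the slice, where $v_1$ and $v_2$ have nondegenerate intervals as ranges. Put $\Psi=\Phi^{-1}$.

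Let $r_0$ be interior to the range of $u$ on the slice. It is attained at a point where $v_1$ and $v_2$ both take interior values. So for all small $h,a,b$, there is a rectangle with $u(A)=r_0+h$ and increments $a,b$. It satisfies
$$\Psi(r_0+h+\gamma(a,b))=\Psi(r_0+h+a)+\Psi(r_0+h+b)-\Psi(r_0+h).\tag{15}$$
Put $T_h(\xi)=\Psi(\Phi(\xi)+h)$ and $\xi_0=\Psi(r_0)$. Comparing (15) at $h$ and at $0$ gives
$$T_h(\xi+\xi'-\xi_0)=T_h(\xi)+T_h(\xi')-T_h(\xi_0)$$
for $\xi,\xi'$ near $\xi_0$. By Fact P,
$$\Psi(r+h)=\alpha(h)\Psi(r)+\beta(h)$$
for $r$ near $r_0$ and $h$ near $0$.

Average this equation in $r$ over two disjoint intervals. Because $\Psi$ is strictly increasing, we get a nonsingular linear system for $\alpha(h)$ and $\beta(h)$. Its right sides are continuously differentiable in $h$, and therefore so are $\alpha$ and $\beta$. Differentiating at $h=0$ gives $\Psi'=\lambda\Psi+\beta'(0)$, with $\lambda=\alpha'(0)$. Thus $\Psi$ is an affine function of $E_\lambda$ near $r_0$.

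By (15), $E_\lambda(\gamma(a,b))=E_\lambda(a)+E_\lambda(b)$ near $(0,0)$, so $\lambda=-\partial_a\partial_b\gamma(0,0)$. Hence $\lambda$ is the same for every $r_0$, every slice, and every context. It follows that $\Psi$ is an affine function of $E_\lambda$ on the interior of its domain, and on the whole domain by continuity. All simple rectangles avoiding $\omega$ are therefore $\lambda$-flat, which gives the representation.

**We now show item 3.** By (13), additivity of $E_\lambda\circ u$ implies NC, and hence NC₁. Conversely, assume NC₁. Apply item 2 with $\omega$ the set of finite features. For some $\lambda$, the function $v=E_\lambda\circ u$ is additive in the interval features within each context. By NC₁ and (13), whether a simple rectangle is $\lambda$-flat depends only on its pair $(a,b)$. By (14), a feature that affects $u$ at one setting of the others affects it at every setting.

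Replacing $(u,\lambda)$ by $(-u,-\lambda)$ preserves these facts, so assume $\lambda\ge0$. By codomain span, $u$ is onto $\mathbb R$, so $v$ is unbounded above. There are finitely many contexts. So in one of them, the summand of some interval feature, say feature 1, is unbounded above.

In that context, choose an option at which the summand of a second relevant interval feature takes an interior value. From this option, feature 1 realizes every $a\ge0$, and the second feature realizes every $b$ in some interval $(-\varepsilon,\varepsilon)$. Hence every simple rectangle with $a\ge0$ and $|b|<\varepsilon$ is $\lambda$-flat.

Any rectangle can be relabeled as $(B,A,D,C)$ if needed to make $a\ge0$. So the effect on $v$ of changing a finite feature is locally constant in each interval feature, and therefore constant. Thus all simple rectangles that pair a finite feature with an interval feature are $\lambda$-flat. In particular, feature 1 has the same effect on $v$ in all contexts, and it realizes every $a\ge0$ from every option.

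Finally, take a simple rectangle in two finite features, with $a\ge0$. Replace its first change by a change of feature 1 with the same $a$. The new rectangle is $\lambda$-flat and has the same pair $(a,b)$, so the original is $\lambda$-flat too. All simple rectangles are now covered, and $v$ is additive.

**We last show item 4.** Within the context of the rectangle (item 2), or on all of $\mathcal X$ (item 3), $H$ is an additive model if $\lambda=0$. If $\lambda\neq0$, it is a ratio model with $s=e^{\lambda u}$. Remark 3.1 gives the result. ∎
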